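\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{\textbf{Sharp Actuation Threshold and Link Lower Bound for Diagonally Certified Sparse-Feedback LQ Control of Gaussian Plants}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convex parameterization of sparse-feedback linear-quadratic (LQ) control used by Feng, Ni and Zhang requires a diagonal Lyapunov matrix, and they leave open when it is strictly feasible. This paper studies that question for plants whose $n\times n$ state matrix ranges over the convex hull of a fixed number $M$ of independent standard Gaussian matrices. Three results are proved, each with probability tending to one.
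First, for every deterministic input matrix, the parameterization is infeasible unless that matrix has rank at least $n-(1+o(1))\sqrt{2n/M}$.
Second, this bound is sharp: for an independent Gaussian input matrix with $m$ columns, the transition from infeasibility to strict feasibility occurs at $m=n-\sqrt{2n/M}+\mathcal{O}(n^{5/12}\log n)$.
Third, for such a Gaussian input matrix with $m=\mathcal{O}(n)$, every feasible gain has $\Omega(n^2)$ nonzero entries, whichever sparsity penalty is used.
In contrast, when $M=1$, one input and $n$ nonzero entries almost surely suffice for stabilization.
\end{abstract}

\section{Introduction}
Feedback gains with few nonzero entries are attractive in large control systems, because each nonzero entry is a communication link. Searching for such gains directly is a nonconvex problem. A classical remedy is to write the gain as $K=W_2^\top W_1^{-1}$ with a diagonal Lyapunov matrix $W_1$, so that stability becomes a linear matrix inequality and $K$ has the zero pattern of $W_2^\top$. On this feasible set, Feng, Ni and Zhang \cite{FNZ} develop algorithms for the $\ell_1$, piecewise quadratic and $\ell_0$ penalties under polytopic uncertainty. Their analysis assumes Slater's condition, and they point out that it is not known when this assumption holds \cite[Assumption 3 and Remark 4]{FNZ}. No better penalty or faster solver can produce a gain outside the feasible set. The aim of this paper is to determine, for plants with Gaussian data, how many inputs make that set nonempty and how sparse its elements can be.

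\subsection{Related Works}

\noindent\textbf{1) Structured Lyapunov certificates.}
The block-diagonal parameterization goes back to \cite{GBP} and is generalized in \cite{Furieri}. Zheng et al.\ \cite{Zheng} prove that it is feasible for fully actuated systems and for two classes of weakly coupled systems, and they show by examples that it can be infeasible when a decentralized stabilizing gain exists. These are the sufficient conditions invoked in \cite{FNZ}. The later group-sparse work \cite[Remark 4]{FLN} again lists strict feasibility as open. Without inputs, diagonal stability has a classical dual characterization \cite{BBP}, and a sufficiently damped Gaussian matrix is known to be certified by the identity \cite{Gibson}. We know of no earlier result that locates the number of inputs needed for a random plant.
\\[0.5em]
\textbf{2) Random semidefinite feasibility.}
For rotation-invariant Gaussian data, conic feasibility changes at the statistical dimension \cite{ALMT}. The closest structured problem is ellipsoid fitting. Following the approximate result of \cite{BM}, its sharp threshold was established in \cite{MW,CPTX,KS}. Those thresholds concern independent, identically distributed rank-one constraints. The inequality studied here has rank-two coefficients, and one factor of each coefficient is an arbitrary deterministic vector. These vectors may be repeated, nearly dependent or of very different lengths.
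\\[0.5em]
\textbf{3) Gaussian comparison and counting.}
Our probabilistic tool is Gordon's inequality \cite{Gordon}. Comparisons with covariance errors appear in \cite{Chatterjee,PT}, and Lemma \ref{lem:compare} is a simple statement of that kind. A min-max theorem for blocks of rows with different covariances is given in \cite{Akhtiamov}. We combine the comparison with spectral sparsification \cite{BSS} and Warren's sign-pattern bound \cite{Warren,Matousek}. The link bound uses the rank argument for entrywise powers of a near-identity matrix, as in \cite{Alon}.

\subsection{Contributions}
Let the $M$ vertices of the uncertain state matrix be independent standard Gaussian matrices, with $M$ fixed, and let the disturbance matrix have full row rank, as in \cite{FNZ}. Let $B_2\in\R^{n\times m}$ be the input matrix, and put
\[
k=n-\operatorname{rank}B_2,\qquad k_*=\sqrt{2n/M}.
\]
The following statements hold for large $n$.

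\textbf{1)} For \emph{every} deterministic $B_2$ with $k\ge k_*+Cn^{5/12}\sqrt{\log n}$, the feasible set is nonempty with probability at most $e^{-c(k-k_*)^2}$ (Theorem \ref{thm:infeasible}). No conditioning is assumed of $B_2$ or of the certificate. Hence the full-actuation condition of \cite{Zheng} can be relaxed by at most $(1+o(1))k_*$ inputs on these plants.

\textbf{2)} This amount of relaxation is attained. Slater's condition holds with high probability up to $k=(1-o(1))k_*$ for all input matrices satisfying an explicit incoherence bound, including Gaussian ones (Theorem \ref{thm:feasible} and Corollary \ref{cor:threshold}). For Gaussian plants, this answers the question of \cite{FNZ} outside a window of lower order.

\textbf{3)} If $B_2$ is an independent Gaussian matrix and $m\le e^{\sqrt n}$, then with high probability every feasible gain has at least $cn^2/\log(2+m/n)$ links (Theorem \ref{thm:links}). For $m=\mathcal O(n)$ this is a constant fraction of all possible links, so the order cannot be improved.

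\textit{Notation}. The Euclidean and spectral norms are written $\|\cdot\|$. The Frobenius norm is $\|\cdot\|_F$, the nuclear norm is $\|\cdot\|_*$, and $\|\cdot\|_0$ counts nonzero entries. The symmetric and positive semidefinite $k\times k$ matrices form $\mathbb S^k$ and $\mathbb S^k_+$. The symbol $\circ$ is the entrywise product, and semicolons denote vertical stacking. For a vector, $x_+$ is the entrywise positive part; for a symmetric matrix, it is the spectral positive part. Both maps are projections onto convex cones and hence $1$-Lipschitz. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The Gaussian width of a bounded set $T$ is $\omega(T)=\E\sup_{x\in T}\langle g,x\rangle$, where $g$ is standard Gaussian in the ambient space. Positive constants $c,C,C_1,\dots$, and those implicit in $\lesssim$, depend only on $M$. Throughout, $n$ exceeds a constant depending only on $M$.

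Section \ref{sec:form} describes the feasible set and eliminates the gain. Section \ref{sec:infeasible} proves the bound for arbitrary input matrices, and Section \ref{sec:sharp} proves its sharpness. Section \ref{sec:links} counts links. Section \ref{sec:connection} compares certified gains with stabilizing gains, and Section \ref{sec:examples} shows why hypotheses on $B_2$ are needed.

\section{Sparse-Feedback LQ Formulation}\label{sec:form}
The plant and the controller are
\[
\dot x=Ax+B_2u+B_1w,\qquad u=-Kx,\qquad A\in\operatorname{conv}\{A_1,\dots,A_M\},
\]
with $x\in\R^n$ and $u\in\R^m$. For
$W=\left[\begin{smallmatrix}W_1&W_2\\W_2^\top&W_3\end{smallmatrix}\right]\in\mathbb S^{n+m}$ with $W_1\in\mathbb S^n$, define
\begin{align*}
\Theta_j(W)&=A_jW_1+W_1A_j^\top-B_2W_2^\top-W_2B_2^\top+B_1B_1^\top,\\
\mathscr D&=\{W\succeq0\colon W_1\text{ is diagonal},\ \Theta_j(W)\preceq0\text{ for }j=1,\dots,M\}.
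\end{align*}
Up to the sign convention for $W_2$, the problems solved in \cite{FNZ} are
\begin{equation}\label{eq:problem}
\min_{W\in\mathscr D}\ \langle R,W\rangle+\gamma\operatorname{pen}(W_2^\top),
\end{equation}
where $\langle R,W\rangle$ bounds the $\mathcal H_2$ cost and $\operatorname{pen}$ is a sparsity penalty. Our results concern $\mathscr D$, so they do not depend on $R$, $\gamma$ or the penalty.

\begin{assumption}\label{ass}
$B_1B_1^\top\succ0$, the number $M\ge1$ is fixed, and $A_1,\dots,A_M$ are independent standard Gaussian matrices.
\end{assumption}

This assumption is in force throughout. Multiplying all $A_j$ by a positive number, such as $n^{-1/2}$, changes neither feasibility nor the attainable zero patterns.

Any $W\succeq0$ with $\Theta_1(W)\preceq0$ has $W_1\succ0$. Indeed, $W_1x=0$ implies $W_2^\top x=0$, and then $\|B_1^\top x\|^2=x^\top\Theta_1(W)x\le0$ gives $x=0$.

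\begin{definition}
A gain is \emph{certified} if it equals $W_2^\top W_1^{-1}$ for some $W\in\mathscr D$. \emph{Slater's condition} holds if some $W\in\mathscr D$ satisfies $W\succ0$ and $\Theta_j(W)\prec0$ for all $j$.
\end{definition}

Suppose that $k\ge1$, and let the columns of $N\in\R^{n\times k}$ be an orthonormal basis of $\ker B_2^\top$. For $i=1,\dots,n$, put
\[
b_i=\sqrt n\,N^\top e_i\in\R^k,\qquad a_i=(N^\top A_1e_i;\dots;N^\top A_Me_i)\in\R^{Mk}.
\]
Then $\sum_ib_ib_i^\top=nI_k$. For deterministic $B_2$, the vector $a=(a_1;\dots;a_n)$ is standard Gaussian.

Let $\cE$ be the space of matrices $X=(X_1;\dots;X_M)\in\R^{Mk\times k}$ with $X_j\in\mathbb S^k$, equipped with the Frobenius inner product. Its dimension is $\nu=Mk(k+1)/2$. Let $\cE_+$ be the cone in which all $X_j\succeq0$, and let $\cE_+^1=\{X\in\cE_+\colon\|X\|_F=1\}$. For $D=\diag(d)$,
\begin{equation}\label{eq:pairing}
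\sum_{j=1}^M\langle X_j,N^\top(A_jD+DA_j^\top)N\rangle=\frac2{\sqrt n}\sum_{i=1}^nd_i\langle a_i,Xb_i\rangle .
\end{equation}
The next lemma is the usual elimination of the gain \cite{Boyd}, combined with an alternative of the type in \cite{BBP}.

\begin{lemma}\label{lem:elim}
If $k=0$, Slater's condition holds. If $k\ge1$, the following statements hold.
\begin{enumerate}
\item If $\mathscr D\ne\emptyset$, there is $d\in(0,\infty)^n$ with $\sum_id_i\langle a_i,Xb_i\rangle\le0$ for all $X\in\cE_+$.
\item If $\min_i\langle a_i,Xb_i\rangle<0$ for every $X\in\cE_+^1$, then Slater's condition holds.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first statement, write $W_1=\diag(d)$ and use $N^\top\Theta_j(W)N\preceq0$ in \eqref{eq:pairing}.

For the second, apply the minimax theorem on the probability simplex and the compact convex set $\{X\in\cE_+\colon\sum_j\Tr X_j=1\}$. It gives $d\ge0$ for which \eqref{eq:pairing} is negative on the latter set. Thus $N^\top(A_jD+DA_j^\top)N\prec0$ for all $j$, and a small perturbation makes $D\succ0$. By Finsler's lemma, $A_jD+DA_j^\top-2\rho B_2B_2^\top\prec0$ for all $j$ when $\rho$ is large. If $k=0$, this inequality holds with $D=I_n$. Now take $W_1=tD$ and $W_2=t\rho B_2$ with $t$ large, and then take $W_3$ to be a large multiple of $I_m$.
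\end{proof}

\begin{remark}
If the $n$ linear forms $X\mapsto\langle a_i,Xb_i\rangle$ were independent standard Gaussian elements of $\cE$, then \cite{ALMT} would place the transition at $\nu\approx n$, that is, at $k\approx k_*$. In fact each form lies in a fixed subspace of dimension at most $Mk$, so that theory does not apply.
\end{remark}

\section{Infeasibility for Every Input Matrix}\label{sec:infeasible}
The covariance of \eqref{eq:pairing} depends on $d$ through the matrix $\sum_id_i^2b_ib_i^\top$, which can be arbitrarily ill-conditioned. We normalize this covariance by a map that preserves positive semidefiniteness, show that $e^{o(k^2)}$ normalizations suffice, and apply a Gaussian comparison to each of them.

\subsection{Review of Background Results}
\textbf{(F1) Gaussian concentration} \cite{BLM}. If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le L^2$, and each of the events $f\le\E f-t$ and $f\ge\E f+t$ has probability at most $e^{-t^2/(2L^2)}$. The variance bound gives
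\begin{equation}\label{eq:median}
\E f\ge(\E f^2)^{1/2}-L\ \text{ if }f\ge0,\qquad \E f\ge x-2L\ \text{ if }\Prob(f\ge x)\ge\tfrac12 .
\end{equation}
For $p\ge q$, the expected extreme singular values of a $p\times q$ standard Gaussian matrix lie in $[\sqrt p-\sqrt q,\sqrt p+\sqrt q]$ \cite{DS}.

\textbf{(F2) Gordon's inequality} \cite{Gordon}. Let $(S_{\alpha\beta})$ and $(T_{\alpha\beta})$ be finite centered Gaussian arrays. Suppose that $\E(T_{\alpha\beta}-T_{\alpha'\beta'})^2-\E(S_{\alpha\beta}-S_{\alpha'\beta'})^2$ is nonnegative when $\alpha=\alpha'$ and nonpositive when $\alpha\ne\alpha'$. Then $\E\min_\alpha\max_\beta T_{\alpha\beta}\ge\E\min_\alpha\max_\beta S_{\alpha\beta}$.

\textbf{(F3) Spectral sparsification} \cite{BSS}. Let $\Sigma_0=\sum_ix_ix_i^\top$ with $x_i\in\R^k$, and let $0<\epsilon<1$. There are weights $y_i\ge0$, at most $Ck/\epsilon^2$ of them nonzero, such that $\Sigma=\sum_iy_ix_ix_i^\top$ satisfies $(1-\epsilon)\Sigma\preceq\Sigma_0\preceq(1+\epsilon)\Sigma$.

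\textbf{(F4) Sign patterns} \cite{Warren}, \cite[Theorem 6.2.1]{Matousek}. For $L\ge r\ge2$, a list of $L$ real polynomials of degree at most $q$ in $r$ variables has at most $(50qL/r)^r$ sign patterns in $\{-1,0,1\}^L$.

Let $g$ be standard Gaussian in $\cE$, and let $g_+$ be its blockwise positive part. Let $h$ be standard Gaussian in $\R^n$. By symmetry, $\E\|g_+\|_F^2=\nu/2$ and $\E\|h_+\|^2=n/2$. Hence
\begin{equation}\label{eq:widths}
\omega(\cE_+^1)\le\sqrt{\nu/2},\qquad \omega(\{u\in\R^n_+\colon\|u\|\le1\})\le\sqrt{n/2}=\sqrt M\,k_*/2 .
\end{equation}
Each block $g_j$ is distributed as the symmetric part of a standard Gaussian matrix, so $\E\|g\|\lesssim\sqrt k$. Put $\mathbf I=(I_k;\dots;I_k)$. Orthogonal invariance gives $\E g_+=\theta\mathbf I$ for a scalar $\theta$. Since $\|g_1\|_F^2\le\|g_1\|_*\|g_1\|$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:theta}
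\theta=\frac{\E\|g_1\|_*}{2k}\ge\frac{(\E\|g_1\|_F)^2}{2k\,\E\|g_1\|}\gtrsim\sqrt k .
\end{equation}

\subsection{Comparison with Two Independent Gaussian Vectors}
For a tuple $F=(F_1,\dots,F_n)$ of linear maps $\cE\to\R^{Mk}$, define
\[
Z_F(u,Y)=\sum_{i=1}^nu_i\langle a_i,F_iY\rangle .
\]
The operator norm $\|F_i\|$ is taken with the Frobenius norm on $\cE$.

\begin{lemma}\label{lem:compare}
Let $\|F_i\|\le n$ and $\sigma\in[0,n]^n$. Let $U\subseteq\{u\in\R^n\colon\|u\|\le n\}$ and $\cY\subseteq\cE_+^1$ be nonempty. Suppose that these objects are deterministic and that, for all $u\in U$ and $Y,Y'\in\cY$,
\begin{align}
\Big|\sum_iu_i^2\|F_i(Y-Y')\|^2-\|Y-Y'\|_F^2\Big|&\le\eta,\label{eq:G1}\\
\sum_iu_i^2\,\big|\|F_iY\|^2-\sigma_i^2\big|&\le\eta.\label{eq:G2}
\end{align}
Then, with $\tau=C\big(1+\sqrt{\eta(n+\nu)\log n}\big)$,
\begin{align}
\E\inf_{u\in U}\sup_{Y\in\cY}Z_F(u,Y)&\ge\omega(\cY)-\omega(\sigma\circ U)-\tau,\label{eq:C1}\\
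\E\inf_{Y\in\cY}\sup_{u\in U}Z_F(u,Y)&\ge\omega(\sigma\circ U)-\omega(\cY)-\tau.\label{eq:C2}
\end{align}
\end{lemma}
\begin{proof}
Let $Z_0(u,Y)=\langle g,Y\rangle+\langle h,\sigma\circ u\rangle$, with $g$ and $h$ independent. Fix two indices $(u,Y)$ and $(u',Y')$, and let $\Delta_F$ and $\Delta_0$ be the variances of the corresponding increments of $Z_F$ and $Z_0$. Put $r_i=\|F_iY\|^2-\sigma_i^2$ and $r_i'=\|F_iY'\|^2-\sigma_i^2$. Expanding $\Delta_F=\sum_i\|u_iF_iY-u_i'F_iY'\|^2$ gives
\[
\Delta_F=\sum_iu_iu_i'\|F_i(Y-Y')\|^2+\|\sigma\circ(u-u')\|^2+\sum_i(u_i-u_i')(u_ir_i-u_i'r_i').
\]
We use $|u_iu_i'|\le(u_i^2+u_i'^2)/2$. By \eqref{eq:G2}, the last sum has absolute value at most $4\eta$. By \eqref{eq:G1}, the first sum is at most $\|Y-Y'\|_F^2+\eta$, and it is at least $\|Y-Y'\|_F^2-\eta$ if $u=u'$ or $Y=Y'$. Therefore
\begin{equation}\label{eq:increments}
\Delta_F\le\Delta_0+5\eta\ \text{ always},\qquad \Delta_F\ge\Delta_0-5\eta\ \text{ if }u=u'\text{ or }Y=Y'.
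\end{equation}

Replace $U$ and $\cY$ by $n^{-5}$-nets contained in them, of sizes at most $(3n^6)^n$ and $(3n^5)^\nu$. Moving to the nearest net points changes $Z_F$ by at most $2n^{-3}\|a\|$, and $\E\|a\|\le\sqrt M\,n$. Thus the expectations and widths in the statement change by $\mathcal O(1)$.

On the nets, take further independent $\mathcal N(0,1)$ variables $\xi_u$ and $\xi_{u,Y}$, and set
\[
S_{uY}=Z_0(u,Y)+\sqrt{5\eta}\,\xi_u,\qquad T_{uY}=Z_F(u,Y)+\sqrt{5\eta/2}\,\xi_{u,Y}.
\]
For distinct indices, the increment variance of $T$ is $\Delta_F+5\eta$. That of $S$ is $\Delta_0$ if $u=u'$, and $\Delta_0+10\eta$ otherwise. So \eqref{eq:increments} verifies the hypotheses of (F2). The expected maximum absolute value of the added terms is at most $C\sqrt{\eta(n+\nu)\log n}$, and $\E\min_u\max_YZ_0=\omega(\cY)-\omega(\sigma\circ U)$. This proves \eqref{eq:C1}. Since \eqref{eq:increments} is symmetric in the two arguments, exchanging them proves \eqref{eq:C2}.
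\end{proof}

\subsection{Reduction to Finitely Many Normalizations}
In the rest of this section, $B_2$ is deterministic, $k\ge k_*$ and $\epsilon=k^{-1/3}\le1/4$. Call $F$ \emph{admissible} if $\|F_i\|\le1$ and $\|F_i\mathbf I\|=\sqrt M$ for all $i$. For admissible $F$, let
\[
U_F=\Big\{u\in\R^n_+\colon\Big|\sum_iu_i^2\|F_iY\|^2-\|Y\|_F^2\Big|\le2\epsilon\|Y\|_F^2\text{ for all }Y\in\cE\Big\}.
\]
Taking $Y=\mathbf I$ shows that $\|u\|^2\le2k$ on $U_F$.

\begin{proposition}\label{prop:family}
There is a deterministic family $\mathscr F$ of admissible tuples, with $\log|\mathscr F|\lesssim k^{5/3}\log n$, that has the following property. If $\mathscr D\ne\emptyset$ and $\|a\|\le2\sqrt M\,n$, then some $F\in\mathscr F$ and $u\in U_F$ satisfy $Z_F(u,Y)\le1$ for all $Y\in\cE_+^1$.
\end{proposition}
\begin{proof}
\emph{Step 1: normalization.} Consider a positive definite matrix $\Sigma=Q\Lambda Q^\top$, where $Q=[q_1,\dots,q_k]$ is orthogonal and $\Lambda=\diag(\lambda)$. Define
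\[
\Gamma_{\alpha\beta}=\sqrt{\frac2{\lambda_\alpha+\lambda_\beta}}=\sqrt{\frac2\pi}\int_0^\infty e^{-\lambda_\alpha t}e^{-\lambda_\beta t}\,\frac{{\rm d}t}{\sqrt t},\qquad \Omega=\Gamma\Lambda^{1/2}.
\]
The integral shows that $\Gamma\succeq0$. Moreover, $\Omega_{\alpha\alpha}=1$ and $\Omega_{\alpha\beta}^2+\Omega_{\beta\alpha}^2=2$, so $\|S\circ\Omega\|_F=\|S\|_F$ for every symmetric $S$. Write $\Lambda^{-1/2}Q^\top b_i=\ell_iv_i$ with $\ell_i\ge0$ and $\|v_i\|=1$, taking $v_i=e_1$ if $b_i=0$. The maps
\begin{equation}\label{eq:F}
\widehat F_iY=\big(Q(Y_1\circ\Omega)v_i;\dots;Q(Y_M\circ\Omega)v_i\big)
\end{equation}
form an admissible tuple.

Given $Y\in\cE$, define $X\in\cE$ by $X_j=Q(Y_j\circ\Gamma)Q^\top$. The Schur product theorem shows that $Y\in\cE_+$ implies $X\in\cE_+$. Since $(Y_j\circ\Gamma)\Lambda^{1/2}=Y_j\circ\Omega$,
\begin{equation}\label{eq:normalize}
Xb_i=\ell_i\widehat F_iY,\qquad \Tr(X\Sigma X^\top)=\|Y\|_F^2 .
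\end{equation}

\emph{Step 2: choice of $\Sigma$.} Suppose that $\mathscr D\ne\emptyset$. Take $d$ from Lemma \ref{lem:elim}, and let $\Sigma_0=\sum_id_i^2b_ib_i^\top\succ0$. Put $s=\min\{n,\lceil Ck^{5/3}\rceil\}$. There is a matrix
\begin{equation}\label{eq:Sigma}
\Sigma=\sum_{i\in\mathcal I}y_ib_ib_i^\top+y_0\diag(1,\dots,k),\qquad|\mathcal I|=s,
\end{equation}
with distinct positive eigenvalues and $(1-\epsilon)\Sigma\preceq\Sigma_0\preceq(1+\epsilon)\Sigma$. To obtain it, apply (F3) with $\epsilon/2$ and then choose a small $y_0>0$. Only finitely many values of $y_0$ give a repeated eigenvalue, because the discriminant is a polynomial in $y_0$ that is nonzero for large $y_0$.

Set $u_i=d_i\ell_i$. By \eqref{eq:normalize}, $\sum_iu_i^2\|\widehat F_iY\|^2=\Tr(X\Sigma_0X^\top)$ and $Z_{\widehat F}(u,Y)=\sum_id_i\langle a_i,Xb_i\rangle$. Hence
\begin{equation}\label{eq:exact}
\Big|\sum_iu_i^2\|\widehat F_iY\|^2-\|Y\|_F^2\Big|\le\epsilon\|Y\|_F^2\ \text{ on }\cE,\qquad Z_{\widehat F}(u,Y)\le0\ \text{ on }\cE_+ .
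\end{equation}
In particular, $\|u\|^2\le2k$.

\emph{Step 3: counting.} The weights in \eqref{eq:Sigma} are unbounded, but the entries of $Q$, $\Omega/\sqrt2$ and the $v_i$ lie in $[-1,1]$. We discretize these entries. Fix $\mathcal I$, and consider all matrices \eqref{eq:Sigma} with distinct positive eigenvalues, with all their eigendecompositions. To each one associate the point $(y,\lambda,r,\zeta)\in\R^{s+1+3k}$, where
\[
r_\alpha=\lambda_\alpha^{-1/2},\qquad \zeta=\sum_{\alpha}\frac{q_\alpha}{\prod_{\beta\ne\alpha}(\lambda_\alpha-\lambda_\beta)} .
\]
At this point $q_\alpha=\prod_{\beta\ne\alpha}(\Sigma-\lambda_\beta I_k)\,\zeta$, which is a polynomial of degree at most $k$ in $(y,\lambda,\zeta)$. Furthermore,
\[
\frac{\Omega_{\alpha\beta}}{\sqrt2}=\frac{r_\alpha}{(r_\alpha^2+r_\beta^2)^{1/2}},\qquad
(v_i)_\alpha=\frac{r_\alpha q_\alpha^\top b_i}{\big(\sum_\beta(r_\beta q_\beta^\top b_i)^2\big)^{1/2}}\quad\text{if }b_i\ne0 .
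\]
Thus each of the at most $3n^2$ entries equals $\mathsf p/\sqrt{\mathsf q}$ for fixed polynomials $\mathsf p,\mathsf q$. Here $\mathsf q>0$ at the associated points, and $\mathsf p^2$ and $\mathsf q$ have degree at most $2k+2$.

The signs of $\mathsf p$ and of $\mathsf p^2-(l/n^4)^2\mathsf q$, for $l=1,\dots,n^4$, determine the entry to within $n^{-4}$. Altogether there are at most $n^7$ polynomials. By (F4), they have at most $n^{C(s+3k+1)}$ sign patterns. For each of the at most $n^s$ sets $\mathcal I$, and each pattern realized at an associated point, put one corresponding tuple \eqref{eq:F} into $\mathscr F$. This family does not depend on $a$, and $\log|\mathscr F|\lesssim k^{5/3}\log n$.

\emph{Step 4: rounding.} Let $F\in\mathscr F$ have the same index set and sign pattern as the tuple $\widehat F$ of Step 2. By \eqref{eq:F},
\[
\|F_i-\widehat F_i\|\le(k+\sqrt2+\sqrt k)n^{-4}\le4n^{-3}.
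\]
For $\|Y\|_F=1$, replacing $\widehat F$ by $F$ changes the sum in \eqref{eq:exact} by at most $8n^{-3}\|u\|^2\le\epsilon$. It changes $Z_{\widehat F}(u,Y)$ by at most $4n^{-3}\|u\|\|a\|\le1$. So $u\in U_F$ and $Z_F(u,Y)\le1$ on $\cE_+^1$.
\end{proof}

\subsection{Probability Analysis}

\begin{theorem}\label{thm:infeasible}
Under Assumption \ref{ass}, there are constants $c,C_1>0$ such that the following holds for large $n$. For every $m$ and every deterministic $B_2\in\R^{n\times m}$ with
\[
k=n-\operatorname{rank}B_2\ge\sqrt{2n/M}+C_1n^{5/12}\sqrt{\log n},
\]
we have $\Prob(\mathscr D\ne\emptyset)\le\exp\big(-c(k-\sqrt{2n/M})^2\big)$.
\end{theorem}
\begin{proof}
Fix $F\in\mathscr F$ with $U_F\ne\emptyset$, and let
\[
\varphi_F(a)=\inf_{u\in U_F}\sup_{Y\in\cE_+^1}Z_F(u,Y).
\]
By the definition of $U_F$, this function is $\sqrt2$-Lipschitz. To bound its mean, we select a subset of $\cE_+^1$ on which each $\|F_iY\|$ is nearly constant.

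Put $\mu_0=\E\|g_+\|_F$, $\mu_i=\E\|F_ig_+\|$ and $\sigma_i=\mu_i/\mu_0\le1$. By \eqref{eq:median}, $\mu_0\ge\sqrt{\nu/2}-1$. By Jensen's inequality, admissibility and \eqref{eq:theta},
\[
\mu_i\ge\|F_i\E g_+\|=\theta\sqrt M\gtrsim\sqrt k .
\]
Define
\[
\cY=\{Y\in\cE_+^1\colon|\|F_iY\|^2-\sigma_i^2|\le\epsilon\sigma_i^2\text{ for all }i\},
\]
and let $t=4\sqrt{\log n}$. By (F1), with probability at least $1/2$, all $n+1$ variables $\|g_+\|_F$ and $\|F_ig_+\|$ are within $t$ of their means. On this event, $Y=g_+/\|g_+\|_F$ satisfies $\|F_iY\|/\sigma_i=1+\mathcal O(t/\sqrt k)$ for all $i$. Since $k\ge k_*$, we have $t/\sqrt k=o(\epsilon)$, so $Y\in\cY$. Also $\langle g,Y\rangle=\|g_+\|_F\ge\mu_0-t$. Hence $\cY\neq\emptyset$, and \eqref{eq:median} gives
\[
\omega(\cY)\ge\sqrt{\nu/2}-t-3\ge\sqrt M\,k/2-t-3 .
\]

For $u\in U_F$, evaluation at any $Y\in\cY$ gives $\|\sigma\circ u\|^2\le(1+2\epsilon)/(1-\epsilon)\le1+4\epsilon$. Thus \eqref{eq:widths} implies $\omega(\sigma\circ U_F)\le(1+2\epsilon)\sqrt M\,k_*/2$. The left side of \eqref{eq:G2} is at most $\epsilon(1+4\epsilon)$, and that of \eqref{eq:G1} is at most $8\epsilon$. Apply \eqref{eq:C1} with $\eta=8\epsilon$, noting that $n+\nu\lesssim k^2$. Writing $\Delta=k-k_*$ and $\chi=k^{5/6}\sqrt{\log n}$, we obtain
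\[
\E\varphi_F\ge\Delta/2-C\chi .
\]

Since $k^{5/6}\le k_*^{5/6}+\Delta^{5/6}$, the hypothesis gives $\chi/\Delta\le2/C_1+o(1)$. For large $C_1$ and $n$, it follows that $\E\varphi_F\ge1+\Delta/4$ and $\log|\mathscr F|\le C\chi^2\le\Delta^2/128$. By (F1), $\Prob(\varphi_F\le1)\le e^{-\Delta^2/64}$ and $\Prob(\|a\|>2\sqrt M\,n)\le e^{-n^2/2}$. Proposition \ref{prop:family} now yields
\[
\Prob(\mathscr D\ne\emptyset)\le e^{-\Delta^2/128}+e^{-n^2/2}\le e^{-c\Delta^2}.\qedhere
\]
\end{proof}

By conditioning, the theorem also applies to a random $B_2$ that is independent of the $A_j$ and satisfies the rank hypothesis.

\section{Incoherent Input Matrices and Sharpness}\label{sec:sharp}
We now show that the constant $\sqrt{2/M}$ in Theorem \ref{thm:infeasible} cannot be lowered. The argument uses the other half of Lemma \ref{lem:compare}.

\begin{definition}
For $k\ge1$, the \emph{coherence} of $B_2$ is
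\[
\kappa=1+\max_{S\in\mathbb S^k,\ \|S\|_F=1}\ \frac1n\sum_{i=1}^n(b_i^\top Sb_i-\Tr S)^2 .
\]
\end{definition}
This number does not depend on the choice of $N$. Since $\Tr S$ is the average of the numbers $b_i^\top Sb_i$, the quantity being maximized is their variance. Taking $S=X^\top X$ gives
\begin{equation}\label{eq:moments}
\sum_i\|Xb_i\|^2=n,\qquad\sum_i\|Xb_i\|^4\le\kappa n\qquad\text{for }X\in\cE_+^1 .
\end{equation}

\begin{theorem}\label{thm:feasible}
Under Assumption \ref{ass}, there are constants $c,C_2>0$ such that the following holds for large $n$. If $B_2$ is deterministic, has coherence $\kappa$, and satisfies
\[
1\le k\le\sqrt{2n/M}-C_2n^{5/12}\sqrt{\kappa\log n},
\]
then Slater's condition holds with probability at least $1-\exp\big(-c(\sqrt{2n/M}-k)^2/\kappa\big)$.
\end{theorem}
\begin{proof}
We may take $C_2\ge2$, so that $\kappa\le n^{1/6}$. Put $\rho=n^{-1/6}$. The dual Sudakov inequality \cite[Section 3.3]{LT} states that, for any norm on a Euclidean space, the Euclidean unit ball is covered by $\exp(C(\E\|g\|/\rho)^2)$ balls of radius $\rho$ in that norm. Apply it to the spectral norm on $\cE$. Since $\E\|g\|\lesssim\sqrt k$, the set $\cE_+^1$ is a union of at most $\exp(Cn^{5/6})$ nonempty sets of spectral diameter at most $2\rho$.

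Fix one such set $\cY$ and a point $X^0\in\cY$. Define
\[
F_iX=Xb_i,\qquad\sigma_i=\|X^0b_i\|,\qquad U=\Big\{u\in\R_+^n\colon\|u\|=1,\ \sum_iu_i^4\le100\kappa/n\Big\}.
\]
Here $\|F_i\|\le\sqrt n$, and \eqref{eq:moments} gives $\sigma_i\le\bar\sigma:=n^{7/24}$. For $u\in U$ and $S\in\mathbb S^k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\sum_iu_i^2|b_i^\top Sb_i-\Tr S|\le10\kappa\|S\|_F .
\end{equation}
For $X,X'\in\cY$, both $(X-X')^\top(X-X')$ and $X^\top X-(X^0)^\top X^0$ have Frobenius norm at most $4\rho$, and the latter has trace zero. Substituting them into \eqref{eq:CS} proves \eqref{eq:G1} and \eqref{eq:G2} with $\eta=40\kappa\rho$.

Next we bound $\omega(\sigma\circ U)$. Let $v=\sigma\circ h_+$. By \eqref{eq:moments}, $\E\|v\|^2=n/2$ and $\E\sum_iv_i^4\le3\kappa n/2$. The function $\|v\|$ is $\bar\sigma$-Lipschitz in $h$. By \eqref{eq:median} and the inequalities of Chebyshev and Markov, each of the events
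\[
\|v\|\ge\sqrt{n/2}-3\bar\sigma,\qquad\sum_iv_i^4\le6\kappa n
\]
has probability at least $3/4$. When both occur, $\|v\|\ge\sqrt n/2$, so $u=v/\|v\|$ belongs to $U$, and $\langle h,\sigma\circ u\rangle=\|v\|$. The function $\sup_{u\in U}\langle h,\sigma\circ u\rangle$ is also $\bar\sigma$-Lipschitz. Hence \eqref{eq:median} gives $\omega(\sigma\circ U)\ge\sqrt{n/2}-5\bar\sigma$.

Let $\psi_\cY(a)=\inf_{X\in\cY}\sup_{u\in U}Z_F(u,X)$ and $\Delta=k_*-k$. We have $\nu\lesssim n$ and $\omega(\cY)\le\sqrt M(k+1)/2$. So \eqref{eq:C2} yields
\[
\E\psi_\cY\ge\Delta/2-Cn^{5/12}\sqrt{\kappa\log n}\ge\Delta/4
\]
for large $C_2$. By \eqref{eq:moments}, $\sum_iu_i^2\|Xb_i\|^2\le10\kappa$, so $\psi_\cY$ is $\sqrt{10\kappa}$-Lipschitz. Since $-a$ has the law of $a$, the probability that $\psi_\cY(-a)\le0$ for some set $\cY$ of the cover is at most
\[
\exp\big(Cn^{5/6}-\Delta^2/(320\kappa)\big)\le\exp(-c\Delta^2/\kappa).
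\]
Outside this event, every $X\in\cE_+^1$ has an index $i$ with $\langle a_i,Xb_i\rangle<0$, and Lemma \ref{lem:elim} applies.
\end{proof}

\begin{lemma}\label{lem:coherence}
If $B_2$ is standard Gaussian and $1\le n-m\le\sqrt{2n}$, then $\kappa\lesssim\log n$ with probability at least $1-n^{-2}$.
\end{lemma}
\begin{proof}
Almost surely $k=n-m$, and $\ker B_2^\top$ is a uniformly distributed $k$-dimensional subspace. For computing the law of $\kappa$, we may therefore take $b_i=\Sigma^{-1/2}x_i$, where the $x_i\in\R^k$ are independent standard Gaussian vectors and $\Sigma=n^{-1}\sum_ix_ix_i^\top$. By (F1), with probability at least $1-e^{-c\sqrt n}$, we have $\Sigma\succeq I_k/2$ and $\|x_i\|\le3n^{1/4}$ for all $i$.

Let $z_i=x_ix_i^\top-I_k$. Define the operator $T_i$ on $\mathbb S^k$ by $T_iS=\langle z_i,S\rangle z_i$ if $\|x_i\|\le3n^{1/4}$, and by $T_i=0$ otherwise. These operators are independent and positive semidefinite, and $\|T_i\|\le82n$. Since $\E\langle z_i,S\rangle^2=2\|S\|_F^2$, we also have $\|\sum_i\E T_i\|\le2n$.

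The matrix Chernoff inequality \cite{Tropp} states that independent positive semidefinite operators in dimension $q$, with $\|T_i\|\le L$ and $\|\sum_i\E T_i\|\le\mu$, satisfy $\Prob(\|\sum_iT_i\|\ge t)\le q(e\mu/t)^{t/L}$ for $t\ge e\mu$. Here $q\le2n$. Thus $\|\sum_iT_i\|\le Cn\log n$ with probability at least $1-n^{-3}$.

Suppose that both events occur. Given $S$, put $S'=\Sigma^{-1/2}S\Sigma^{-1/2}$, so that $\|S'\|_F\le2\|S\|_F$ and $b_i^\top Sb_i=x_i^\top S'x_i$. A sum of squared deviations is smallest about the average. Therefore
\[
\sum_i(b_i^\top Sb_i-\Tr S)^2\le\sum_i(x_i^\top S'x_i-\Tr S')^2=\sum_i\langle z_i,S'\rangle^2\le4Cn\log n\,\|S\|_F^2.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:threshold}
Under Assumption \ref{ass}, let $B_2\in\R^{n\times m}$ be standard Gaussian and independent of the $A_j$. There is a constant $C_3$ such that, for large $n$, each of the following statements holds with probability at least $1-1/n$.
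\begin{enumerate}
\item If $m\le n-\sqrt{2n/M}-C_3n^{5/12}\log n$, problem \eqref{eq:problem} is infeasible.
\item If $m\ge n-\sqrt{2n/M}+C_3n^{5/12}\log n$, problem \eqref{eq:problem} satisfies Slater's condition.
\end{enumerate}
\end{corollary}
\begin{proof}
Condition on $B_2$. The first statement follows from Theorem \ref{thm:infeasible}. The second follows from Lemma \ref{lem:elim} if $m\ge n$, and from Lemma \ref{lem:coherence} and Theorem \ref{thm:feasible} otherwise.
\end{proof}

\section{Directly Bounding the Number of Links}\label{sec:links}
Above the threshold, problem \eqref{eq:problem} is feasible, and it remains to ask how sparse its solutions are. A certificate may have singular values on many scales, so we discretize its graph instead of its entries.

Let $p=n+m$. For $V\in\R^{p\times n}$, put
\[
O_V=\begin{bmatrix}I_n\\V\end{bmatrix}(I_n+V^\top V)^{-1/2},\qquad P_V=O_VO_V^\top .
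\]
The columns of $O_V$ are orthonormal, and $P_V$ is the orthogonal projection onto $\{(x;Vx)\colon x\in\R^n\}$.

\begin{lemma}\label{lem:packing}
Let $\mathcal L\subseteq\R^{p\times n}$ be a subspace of dimension $r\ge n$, and let $0<\delta\le1$. If $V_1,\dots,V_T\in\mathcal L$ satisfy $\|P_{V_\alpha}-P_{V_\beta}\|_F\ge\delta\sqrt n$ for $\alpha\ne\beta$, then $\log T\le2r\log(8e/\delta^2)$.
\end{lemma}
\begin{proof}
Assume that $T\ge2$. For $\alpha\ne\beta$,
\[
\|O_{V_\alpha}^\top O_{V_\beta}\|_F^2=n-\tfrac12\|P_{V_\alpha}-P_{V_\beta}\|_F^2\le n(1-\delta^2/2).
\]
The arithmetic-geometric mean inequality for the squared singular values gives $|\det(O_{V_\alpha}^\top O_{V_\beta})|\le e^{-\delta^2n/4}$. Let $t=\lceil4\log T/(\delta^2n)\rceil$. The $T\times T$ matrix with entries
\[
\det(O_{V_\alpha}^\top O_{V_\beta})^t=\frac{\det(I_n+V_\alpha^\top V_\beta)^t}{\det(I_n+V_\alpha^\top V_\alpha)^{t/2}\det(I_n+V_\beta^\top V_\beta)^{t/2}}
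\]
has unit diagonal and off-diagonal entries of absolute value at most $1/T$. It is strictly diagonally dominant and hence invertible. So the $T$ polynomials $V\mapsto\det(I_n+V^\top V_\beta)^t$ are linearly independent on $\mathcal L$. Their degree is at most $nt$, which gives
\[
T\le\binom{nt+r}{r}\le\big(e(1+nt/r)\big)^r .
\]
With $x=(\log T)/r$, we have $nt/r\le1+4x/\delta^2$. Therefore $e^x\le e(2+4x/\delta^2)\le8e\delta^{-2}e^{x/2}$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:links}
Under Assumption \ref{ass}, let $B_2\in\R^{n\times m}$ be standard Gaussian and independent of $A_1$, with $1\le m\le e^{\sqrt n}$. There is an absolute constant $c_0>0$ such that, for large $n$, the following holds with probability at least $1-2e^{-n/2}$. Every $W\succeq0$ with $\Theta_1(W)\preceq0$, whether or not $W_1$ is diagonal, satisfies
\[
\|W_1\|_0+\|W_2\|_0>\frac{2c_0n^2}{\log(2+m/n)} .
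\]
In particular, every certified gain satisfies $\|K\|_0\ge c_0n^2/\log(2+m/n)$.
\end{theorem}
\begin{proof}
Put $L=\log(2+m/n)$ and $s=2c_0n^2/L$, with $c_0\le1/4$ to be chosen. Then $2n\le s\le pn$ for large $n$. Define
\[
G=[A_1,B_2],\qquad H=\begin{bmatrix}0&G\\G^\top&0\end{bmatrix},\qquad\Phi(V)=\|(P_VHP_V)_+\|_F .
\]
Call $V$ \emph{balanced} if $\Tr(I_n+V^\top V)^{-1}=n/2$.

Suppose that $W$ violates the conclusion, and let $V=(W_1;-W_2^\top)$. Then $\|V\|_0\le s$ and $GV+V^\top G^\top\preceq0$. The matrix $V$ has full column rank because $W_1\succ0$. By continuity, we can multiply $V$ by a positive number to make it balanced. Since $(x;Vx)^\top H(x;Vx)=2x^\top GVx\le0$, we have $\Phi(V)=0$. It therefore suffices to show that $\Phi$ is positive on all balanced matrices with at most $s$ nonzero entries.

First fix a balanced $V$, and write $O_V=(O_1;O_2)$ with $O_1\in\R^{n\times n}$. Then $\|O_1\|_F^2=\|O_2\|_F^2=n/2$, and
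\[
\E\|P_VHP_V\|_F^2=\E\|O_1^\top GO_2+O_2^\top G^\top O_1\|_F^2=2\|O_1\|_F^2\|O_2\|_F^2+2\|O_2O_1^\top\|_F^2\ge n^2/2 .
\]
The symmetry $G\mapsto-G$ gives $\E\Phi(V)^2\ge n^2/4$. As a function of $G$, $\Phi(V)$ is $\sqrt2$-Lipschitz. Thus $\E\Phi(V)\ge n/2-\sqrt2$, and (F1) yields
\begin{equation}\label{eq:single}
\Prob(\Phi(V)\le n/4)\le e^{-n^2/100}.
\end{equation}

Now let $\delta=\sqrt{n/p}/24$. For each set of $\lfloor s\rfloor$ positions, choose a maximal family of balanced matrices supported on that set whose projections are $\delta\sqrt n$-separated in Frobenius norm. Let $\mathscr V$ be the union of these deterministic families. By Lemma \ref{lem:packing} and $p/n\le e^L$,
\[
\log|\mathscr V|\le s\log\frac{epn}s+2s\log\frac{8e}{\delta^2}\le Cc_0\log(e/c_0)\,n^2
\]
with an absolute constant $C$. Choose $c_0$ so that the right side is at most $n^2/200$. By \eqref{eq:single} and (F1), with probability at least $1-e^{-n^2/200}-e^{-p/2}\ge1-2e^{-n/2}$, we have $\Phi>n/4$ on $\mathscr V$ and $\|H\|=\|G\|\le3\sqrt p$.

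On this event, let $V$ be balanced with $\|V\|_0\le s$. By maximality, some $V'\in\mathscr V$ satisfies $\|P_V-P_{V'}\|_F<\delta\sqrt n$. Hence
\[
\Phi(V)\ge\Phi(V')-2\|H\|\,\|P_V-P_{V'}\|_F>n/4-6\delta\sqrt{np}=0 .
\]
This proves the first assertion. For a certified gain, $\|K\|_0=\|W_2\|_0>s-n\ge s/2$.
\end{proof}

\begin{remark}
The theorem also covers the group-sparse formulations of \cite[Remark 3]{FNZ} and \cite{FLN}. If $m=\mathcal O(n)$ and $W_1$ is block-diagonal with largest block of size $o(n)$, then $\|W_1\|_0=o(n^2)$. The matrices $K$ and $W_2^\top$ have the same nonzero blocks, and these blocks must therefore cover $\Omega(n^2)$ positions.
\end{remark}

\section{Connection between Certified Gains and Stabilizing Gains}\label{sec:connection}
Theorem \ref{thm:infeasible} also limits the number of inputs that can be switched off, even when they are selected after the plant is known.

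\begin{corollary}\label{cor:rows}
Under Assumption \ref{ass}, let $B_2$ be deterministic with $m\le n$, and put $k_0=\lceil k_*+C_1n^{5/12}\sqrt{\log n}\rceil$. For large $n$, with probability at least $1-e^{-n^{5/6}}$, every certified gain has more than $n-k_0$ nonzero rows.
\end{corollary}
\begin{proof}
A certified gain with at most $n-k_0$ nonzero rows gives a feasible point for a plant that retains only $\min\{m,n-k_0\}$ columns of $B_2$. There are at most $n^{k_0}$ such selections, and each has rank at most $n-k_0$. By Theorem \ref{thm:infeasible}, the probability that one of them is feasible is at most $n^{k_0}\exp(-cC_1^2n^{5/6}\log n)\le e^{-n^{5/6}}$.
\end{proof}

When $M=1$, stabilization itself needs much less. For a fixed nonzero column $b$ of $B_2$, the determinant of $[b,A_1b,\dots,A_1^{n-1}b]$ is a nonzero polynomial in $A_1$. So $(A_1,b)$ is almost surely controllable, and pole placement gives a stabilizing gain with one nonzero row and at most $n$ links. For a Gaussian $B_2$ with $m\le n$, the diagonal certificate thus raises the required number of active inputs from $1$ to $n-\mathcal O(\sqrt n)$, and the required number of links from at most $n$ to $\Omega(n^2)$. This comparison concerns stabilization only; no claim is made about the $\mathcal H_2$ cost of the single-input gain.

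\section{Examples}\label{sec:examples}
Three analytic examples show the role of the hypotheses on the input matrix.

\textbf{Example 1:} Let $M=1$, and let the columns of $B_2$ be a basis for the span of the eigenvectors of $A_1+A_1^\top$ with nonnegative eigenvalues. Then $N^\top(A_1+A_1^\top)N\prec0$, so Slater's condition holds by the proof of Lemma \ref{lem:elim}. By the semicircle law, $m/n\to1/2$ in probability. Hence Theorem \ref{thm:infeasible} does not extend to input matrices designed as arbitrary functions of $A_1$.

\textbf{Example 2:} Let $B_2=(0;I_m)$, so that the first $k$ states are not actuated. The diagonal entries of $\Theta_j(W)\preceq0$ force $(A_j)_{ii}<0$ for all $i\le k$ and all $j$. Thus $\Prob(\mathscr D\ne\emptyset)\le2^{-Mk}$, and some condition on $B_2$ beyond its rank is necessary in Theorem \ref{thm:feasible}.

\textbf{Example 3:} Let $B_2=I_n$. For large $\rho$, the gain $K=\rho I_n$ is certified and has $n$ links. Hence Theorem \ref{thm:links} does not extend to all input matrices. The bound of $n-\mathcal O(\sqrt n)$ links implied by Corollary \ref{cor:rows} is asymptotically attained here.

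\section{Conclusion}
For a fixed number $M$ of Gaussian vertices, the diagonal parameterization of sparse-feedback LQ control needs $n-(1+o(1))\sqrt{2n/M}$ inputs for any input matrix chosen independently of the plant, and Gaussian input matrices attain this number. For Gaussian input matrices with $\mathcal O(n)$ columns, every certified gain uses a constant fraction of all links. Substantially sparser designs for these plants therefore require a different feasible set. The true width of the transition window and the corresponding threshold for block-diagonal certificates are not determined here.

\end{document}
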